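# Synchronous Updates for the Multivariate Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multivariate information bottleneck* builds several interacting clusterings by iterating a system of self-consistent equations. Friedman, Mosenzon, Slonim and Tishby gave a convergence theorem for updating one clustering at a time, and left the synchronous algorithm open. We show that the synchronous algorithm can oscillate forever, on open sets of sources and starting points, and that no constant damping repairs it. We then determine how much damping does. For every network, source and tradeoff parameter $\beta$, we give an explicit step size at which the iterates converge to a solution. It depends on $\beta$, on an overlap parameter $\rho$ of the network, and on the probability $p$ of the rarest input. For a class of networks that includes the parallel and symmetric bottlenecks, and every $\beta>1$, the largest safe step is $(4+o(1))/(\beta\rho\log(1/p))$ as $p\to0$.

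## 1 Introduction

The information bottleneck [15] clusters the values of one variable while retaining information about another. Friedman et al. [7] extended it to systems of clusterings described by two Bayesian networks (see also the journal version [14]). Their algorithm repeatedly replaces a clustering by the right-hand side of its self-consistent equation.

There are two ways to schedule these replacements. Theorem 8.1 of [7] states that *asynchronous* updates converge, and the proof given there shows that the objective decreases when $\beta<1$. *Synchronous* updates treat all clusterings at once and so can run in parallel. They converged in all the experiments of [7], but no proof was found, and we know of no later resolution. Related guarantees concern limit points in the distributed bottleneck with conditionally independent views [6], or different solvers [9].

This paper extends the convergence theorem to simultaneous updates and shows that the extension is sharp. Theorem 4.2 allows any set of variables to be updated together, with an explicit damping, and gives convergence of the iterates themselves. For asynchronous updates it requires no damping. Theorem 5.1 constructs cycles when the damping is too weak. The two bounds agree to leading order for pairwise layered networks and for forests, and within a factor of eight for all layered networks. Theorem 6.1 answers the question of [7] in the negative for both of its motivating examples.

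Simultaneous updates are better understood when the variables interact through a *fixed* potential. Parallel mean-field inference and multiplicative weights can cycle [11, 12], and damping in logarithmic coordinates is a known remedy [2]. Wang et al. [16] give a step-size threshold for symmetric $2\times2$ games. Closest to our descent argument is that of Cen, Chen and Chi [4]. They use the symmetrized KL divergence to obtain a step that depends on a bound for the potential and not on the number of players, and we borrow this device.

These results do not cover the bottleneck. Here the interactions are logarithms of probabilities produced by the current clusterings. They are unbounded, and they change at every iteration. We show that their *effective* range is $\log(1/p)+O(1)$, and that self-consistent interactions can fill this range.

## 2 The Multivariate Bottleneck

All variables take finitely many values, and logarithms are natural. The *source* is a distribution $P(\mathbf X)$ over the observed variables, and it may have zeros. The network $G_{in}$ assigns a set of *inputs* $\mathbf U_j\subseteq\mathbf X$ to each bottleneck variable $T_1,\dots,T_k$. We take $G_{in}$ to be complete on $\mathbf X$, so it does not restrict the source.

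An *encoder* $q$ consists of a distribution $q_j(\cdot\mid u)$, called a *row*, for each $j$ and each value $u$ of $\mathbf U_j$ with $P(u)>0$. It defines
$$P(\mathbf x,\mathbf t)=P(\mathbf x)\prod_j q_j(t_j\mid u_j).$$
We call $q$ *positive* if all its entries are positive, and we write
$$D(q\|q')=\sum_{j,u}P(u)\,D\big(q_j(\cdot\mid u)\,\|\,q'_j(\cdot\mid u)\big).$$

The second network, $G_{out}$, is a DAG on all the variables. A *family* $F$ consists of a variable $V$ and its nonempty set of parents $\mathbf{Pa}_V$ in $G_{out}$. We write $j\in F$ when $T_j$ belongs to $F$. For $\beta>0$, the Lagrangian of [7] is, up to an additive constant,
$$\mathcal L(q)=\sum_j I(T_j;\mathbf U_j)-\beta\sum_F I(V;\mathbf{Pa}_V). \tag{1}$$

Let $\iota_F=\log\frac{P(V,\mathbf{Pa}_V)}{P(V)P(\mathbf{Pa}_V)}$. The self-consistent equations are $q=\hat q$, where
$$\hat q_j(t\mid u)=\frac{w_j(t\mid u)}{\sum_{t'}w_j(t'\mid u)},\qquad w_j(t\mid u)=P(T_j=t)\exp\Big(\beta\sum_{F\ni j}E_u[\iota_F(t)]\Big). \tag{2}$$
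Here $E_u[\iota_F(t)]$ sets $T_j=t$ and averages the other variables given $\mathbf U_j=u$. This is Eq. (6) of [7], with factors independent of $t$ absorbed in the normalization. If $q$ has zeros, we put $\iota_F=-\infty$ on configurations of probability zero and omit terms of weight zero from the average.

The differential of a mutual information is its logarithmic density summed against the differential of the joint distribution. Hence, for positive $q$ and any direction $\Delta$ with zero row sums,
$$d\mathcal L(q)[\Delta]=\sum_{j,u,t}P(u)\,\Delta_j(t\mid u)\log\frac{q_j(t\mid u)}{\hat q_j(t\mid u)}. \tag{3}$$

## 3 Overlap and Rarity

Two quantities govern the interference between simultaneous updates. The first depends only on $G_{out}$. For $\sigma\in\mathbb R^k$ put
$$N_F(\sigma)=\Big(\sum_{i<j,\ i,j\in F}\sigma_i^2\sigma_j^2\Big)^{1/2}.$$
The *overlap* of a nonempty set $S\subseteq\{1,\dots,k\}$ is
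$$\rho(S)=\max\Big\{2\sum_F N_F(\sigma):\ \|\sigma\|_2=1,\ \sigma_j=0\text{ for }j\notin S\Big\}.$$
It vanishes exactly when no family contains two members of $S$. We abbreviate $\rho=\rho(\{1,\dots,k\})$.

We call $S$ *pairwise* if every family contains at most two of its members. In that case $\rho(S)$ is the spectral radius of the multigraph on $S$ that has one edge for each family containing two members. The network is pairwise if $\{1,\dots,k\}$ is. In general, if each $T_j$ lies in at most $d$ families, then $\rho\le\sqrt2\,d$, however large the families are.

The second quantity depends on the source. Let $\mathbf U_F=\bigcup_{j\in F}\mathbf U_j$. The *rarity* is
$$\Lambda=\max_{F,u}\ \log\frac1{P(\mathbf U_F=u)}.$$
Here $F$ ranges over families with at least two bottleneck variables, and $u$ over values of positive probability. If there is no such family, $\Lambda=0$.

**Example 3.1:** The *parallel* bottleneck has
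$$\mathcal L=I(T_1;A)+I(T_2;A)-\beta I(T_1,T_2;B).$$
It is pairwise, $\rho=1$, and $e^{-\Lambda}$ is the least positive value of $P(A)$.

**Example 3.2:** The *symmetric* bottleneck has
$$\mathcal L=I(T_1;A)+I(T_2;B)-\beta I(T_1;T_2).$$
It is pairwise, $\rho=1$, and $e^{-\Lambda}$ is the least positive value of $P(A,B)$.

## 4 Damped Iterative Algorithm

An *update of $S$ with step $\eta\in(0,1]$* replaces a positive encoder $q$ by $q'$, where
$$q'_j(t\mid u)\propto q_j(t\mid u)^{1-\eta}\,\hat q_j(t\mid u)^{\eta}\quad(j\in S),\qquad q'_j=q_j\quad(j\notin S). \tag{4}$$
We call the update synchronous if $S=\{1,\dots,k\}$. The two algorithms of [7] have $\eta=1$. By (3), the update is a step of entropic mirror descent, a familiar view of Blahut–Arimoto algorithms (see [8]).

Let $c(S)=4$ if $S$ is pairwise and $c(S)=2$ otherwise, and define
$$\eta(S)=\frac{1}{1+\beta\rho(S)\big(2+\Lambda/c(S)\big)}. \tag{5}$$

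**Proposition 4.1:** *If $q$ is positive and $\eta\le\eta(S)$, then the update (4) satisfies*
$$\mathcal L(q')\le\mathcal L(q)-D(q\|q').$$

Our convergence result is the following.

**Theorem 4.2:** *Let $G_{in}$, $G_{out}$, the source and $\beta>0$ be arbitrary. Let $q^{(0)}$ be positive, and obtain $q^{(n+1)}$ from $q^{(n)}$ by updating a set $S_n$ with step $\eta_n\le\eta(S_n)$. Assume that $\inf_n\eta_n>0$ and that, for some $M$, any $M$ consecutive sets $S_n$ cover $\{1,\dots,k\}$. Then $\mathcal L(q^{(n)})$ is nonincreasing,*
$$\sum_n\big\|\sqrt{q^{(n+1)}}-\sqrt{q^{(n)}}\big\|<\infty,$$
*and $q^{(n)}$ converges to a solution of the self-consistent equations.*

All proofs are in Appendix A.

If the variables updated together share no family, then $\eta(S)=1$. The theorem therefore includes the asynchronous algorithm for every $\beta$. For synchronous updates, the step does not depend on the numbers of clusters, and it depends on the number of bottleneck variables only through $\rho$ and $c$. The limit may lie on the boundary, with hard assignments or empty clusters.

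To pass from descent to convergence we use Kurdyka's inequality [10], following the standard finite-length scheme [1]. Chen and So [5] and Salek and Hayashi [13] adapt that scheme to entropic updates by square-root scalings. They work with continuously differentiable objectives and with positive channels, respectively. Our gradients have logarithmic singularities, so we measure steps in square-root coordinates and gradients in cube-root coordinates.

## 5 Characterization of the Critical Step

We now show that (5) has the right dependence on all three parameters. We consider two classes of networks.

A network is *layered* if every edge of $G_{out}$ leads from a bottleneck variable to an observed variable, called a *target*, no target is an input, and every $\mathbf U_j$ is nonempty. A network is a *forest* if $\mathbf U_j=\{A_j\}$ for distinct variables $A_j$, all edges of $G_{out}$ join bottleneck variables, and each variable has at most one parent. Forests are pairwise. Example 3.1 is layered and Example 3.2 is a forest.

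**Theorem 5.1:** *Fix a layered network or a forest with $\rho>0$, and fix $\beta>1$ and $\xi>0$. Let $\kappa=1$ if the network is pairwise and $\kappa=4$ otherwise. For every sufficiently large $\Lambda$ there is a source of rarity $\Lambda$ with the following property. Whenever*
$$\frac{4\kappa+\xi}{\beta\rho\Lambda}\le\eta\le1,$$
*the synchronous update with step $\eta$ exchanges two distinct positive encoders. Each $T_j$ needs at most two values.*

In the construction, common input values hold the interactions nearly fixed, at strength $\Lambda$. Two rare input values then overshoot at every iteration.

Define the *critical step* $\eta_c(\Lambda)$ as the supremum of the $\eta\in(0,1]$ for which synchronous iterations with step $\eta$ converge for all alphabets, all sources of rarity at most $\Lambda$, and all positive starting points. Theorems 4.2 and 5.1 together give the following.

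**Corollary 5.2:** *Fix $\beta>1$ and a network with $\rho>0$, and let $\Lambda\to\infty$. For every pairwise layered network and every forest,*
$$\eta_c(\Lambda)=\frac{4+o(1)}{\beta\rho\Lambda}.$$
*For every layered network, $2-o(1)\le\beta\rho\Lambda\,\eta_c(\Lambda)\le16+o(1)$.*

## 6 Examples

We return to Examples 3.1 and 3.2. For $\beta\le1$, data processing shows that trivial encoders are optimal in both, so we consider $\beta>1$. The cycles of Theorem 5.1 need not be stable. The next result shows that failure can also persist under perturbation.

**Theorem 6.1:** *Consider the parallel or the symmetric bottleneck with binary $T_1,T_2$. For every $\beta>1$ and every $\eta\in(0,1]$, there are a nonempty open set of strictly positive sources and a nonempty open set of positive starting points on which the synchronous iteration with step $\eta$ does not converge. No accumulation point of these orbits solves the self-consistent equations.*

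The case $\eta=1$ is the synchronous algorithm of [7]. The sources are $6\times5$ tables in the parallel case and $4\times4$ tables in the symmetric case.

**Example 6.2:** In [7] the symmetric bottleneck is derived from a network that also has the edges $T_1\to A$ and $T_2\to B$. For $\beta<1$, its Lagrangian is $1-\beta$ times that of Example 3.2 with multiplier $\gamma=\beta/(1-\beta)$. By (3), its undamped update is the update of Example 3.2 with multiplier $\gamma$ and step $1-\beta$. So this version also fails for every $\gamma>1$.

**Example 6.3:** Suppose $k\ge2$ variables compress $A$ in parallel and jointly predict $B$. Then $\rho=\sqrt{2(k-1)/k}<\sqrt2$. If $A$ is uniform on $N$ items, all $k$ clusterings can be updated together with step
$$\eta=\frac1{1+\sqrt2\,\beta\,(2+\tfrac12\log N)},$$
for every $k$ and every $P(B\mid A)$.

## 7 Discussion

Synchronous bottleneck iterations need damping. In the worst case, the safe step shrinks like the reciprocal of $\log(1/p)$, where $p$ is the probability of the rarest input. This is compatible with the experiments of [7], since a particular source need not attain the worst case.

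Some questions remain. For layered networks that are not pairwise, we have not found the exact leading constant. Outside the two classes of Section 5, information terms can cancel, and (5) may be conservative. Finally, as in [7], a solution of the self-consistent equations need not be a minimizer.

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Programming*, 137, 2013.

[2] P. Baqué, T. Bagautdinov, F. Fleuret, and P. Fua. Principled parallel mean-field inference for discrete random fields. arXiv:1511.06103, 2015.

[3] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 42, 2017.

[4] S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

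[5] H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[6] I. Estella Aguerri and A. Zaidi. Distributed variational representation learning. arXiv:1807.04193, 2018.

[7] N. Friedman, O. Mosenzon, N. Slonim, and N. Tishby. Multivariate information bottleneck. In *UAI*, 2001. arXiv:1301.2270.

[8] K. He, J. Saunderson, and H. Fawzi. A Bregman proximal perspective on classical and quantum Blahut–Arimoto algorithms. arXiv:2306.04492, 2023.

[9] T.-H. Huang, A. El Gamal, and H. El Gamal. On the multi-view information bottleneck representation. arXiv:2202.02684, 2022.

[10] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

[11] G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. arXiv:1703.01138, 2017.

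[12] S. Plummer, D. Pati, and A. Bhattacharya. Dynamics of coordinate ascent variational inference: a case study in 2D Ising models. arXiv:2007.06715, 2020.

[13] F. Salek and M. Hayashi. Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785, 2026.

[14] N. Slonim, N. Friedman, and N. Tishby. Multivariate information bottleneck. *Neural Computation*, 18, 2006.

[15] N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, 1999.

[16] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, and V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. arXiv:2502.08063, 2025.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

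## A Proofs

### A.1 Proof of Proposition 4.1

In this proof $\rho$ stands for $\rho(S)$. Put $\Delta=q'-q$ and $J=D(q'\|q)+D(q\|q')$. On each updated row, $\log(q'/q)+\eta\log(q/\hat q)$ is constant. So (3) gives $d\mathcal L(q)[\Delta]=-J/\eta$.

As in the theory of relative smoothness [3], we compare the curvature of $\mathcal L(q+s\Delta)$ with that of the entropy. Fix $s\in[0,1]$, and let probabilities and expectations refer to $q+s\Delta$. Define
$$f_j=\frac{\Delta_j(T_j\mid\mathbf U_j)}{(q_j+s\Delta_j)(T_j\mid\mathbf U_j)},\qquad W=\sum_{i\ne j}f_if_j,\qquad W_F=\sum_{i\ne j,\ i,j\in F}f_if_j,$$
$$\sigma_j^2=E[f_j^2],\qquad \nu_j^2=E[f_j^2\mid\mathbf U_j],\qquad a_j=E\big[|f_j|\mid\mathbf U_j\big]=\|\Delta_j(\cdot\mid\mathbf U_j)\|_1 .$$
Given $\mathbf X$, the $f_j$ are independent and have mean zero. They vanish for $j\notin S$.

*The second derivative.* The first two derivatives of the joint distribution in $s$ are $P\sum_jf_j$ and $PW$. Thus, for any set $\mathbf C$ of variables,
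$$-H(\mathbf C)''=v(\mathbf C)+E[W\log P(\mathbf C)],\qquad v(\mathbf C)=E\Big[E\big[\textstyle\sum_jf_j\mid\mathbf C\big]^2\Big].$$
The function $v$ is monotone in $\mathbf C$. Also $v(\mathbf C)\le\sum_{T_j\in\mathbf C}\sigma_j^2$, because $E[f_j\mid\mathbf C]=0$ when $T_j\notin\mathbf C$. It follows that $I(T_j;\mathbf U_j)''\le\sigma_j^2$, and that
$$\begin{aligned}-I(V;\mathbf{Pa}_V)''&=v(V)+v(\mathbf{Pa}_V)-v(F)-E[W_F\iota_F]\\&\le\sqrt{v(V)\,v(\mathbf{Pa}_V)}-E[W_F\iota_F]\ \le\ N_F(\sigma)-E[W_F\iota_F].\end{aligned}$$

*The effective range of an interaction.* Suppose $F$ has at least two bottleneck variables, since otherwise $W_F=0$. Let
$$\zeta=\log\frac{P(V\mid\mathbf{Pa}_V,\mathbf U_F)}{P(V\mid\mathbf{Pa}_V)}=\log\frac{P(\mathbf U_F\mid V,\mathbf{Pa}_V)}{P(\mathbf U_F\mid\mathbf{Pa}_V)}.$$
If $V$ is observed, then $P(V\mid\mathbf{Pa}_V,\mathbf U_F)$ is a function of $\mathbf X$. If $V=T_j$, it is a function of $(T_j,\mathbf U_j)$. In both cases $\iota_F+\zeta$ involves at most one bottleneck variable. Therefore $-E[W_F\iota_F]=E[W_F\zeta]$.

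Condition on $\mathbf U_F=u$. The first and second expressions for $\zeta$ give, respectively,
$$E[e^{-\zeta}\mid u]\le1,\qquad E[e^{\zeta}\mid u]\le E\Big[\frac1{P(u\mid\mathbf{Pa}_V)}\,\Big|\,u\Big]\le\frac1{P(u)}\le e^\Lambda.$$
Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is the point of $[0,\Lambda]$ nearest to $\zeta$. Since $x^2\le4e^{x-2}$ for $x\ge0$, we have $E[\zeta_1^2\mid u]\le8/e^2<9/4$. Moreover,
$$E[W_F\mid u]=0,\qquad E[W_F^2\mid u]=4N_F(\nu)^2.$$
Centering $\zeta_0$ at $\Lambda/2$, and applying Cauchy–Schwarz to the term with $\zeta_1$, we get
$$E[W_F\zeta]\le\tfrac\Lambda2E|W_F|+3E[N_F(\nu)].$$
Summing over the families and using the definition of $\rho$ yields
$$\frac{d^2}{ds^2}\mathcal L(q+s\Delta)\le(1+2\beta\rho)\|\sigma\|^2+\frac{\beta\Lambda}2\sum_FE|W_F|. \tag{6}$$

*Integration.* We always have
$$\sum_FE|W_F|\le E\sum_F2N_F(\nu)\le\rho\|\sigma\|^2.$$
If $S$ is pairwise, then $E[|W_F|\mid\mathbf X]=2N_F(a)$, and Pinsker's inequality gives
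$$\sum_FE|W_F|\le\rho\,E\|a\|^2\le\rho J.$$
Now $\|\sigma\|^2$ is the second derivative of $D(q+s\Delta\|q)$, so $\int_0^1(1-s)\|\sigma\|^2ds=D(q'\|q)\le J$. In both cases, Taylor's formula and (6) give
$$\mathcal L(q')-\mathcal L(q)\le-\frac J\eta+D(q'\|q)+\beta\rho\Big(2+\frac\Lambda{c(S)}\Big)J\le-J+D(q'\|q).$$
The right side equals $-D(q\|q')$. ∎

### A.2 Proof of Theorem 4.2

Constants $C$ may depend on the problem, on $M$ and on $\inf\eta_n$. They do not depend on the encoder or on $n$. For positive $q$, define on each row
$$\lambda(t)=\log\frac{q_j(t\mid u)}{w_j(t\mid u)},\qquad\bar\lambda=\sum_tq_j(t\mid u)\lambda(t),\qquad R_j(t\mid u)=q_j(t\mid u)^{2/3}\big(\lambda(t)-\bar\lambda\big).$$

**Lemma A.1:** *For positive encoders $q$ and $q'$, we have $|\lambda(t)|\le C(1-\log q_j(t\mid u))$, $|\bar\lambda|\le C$, and*
$$\|R(q)-R(q')\|\le C\|\sqrt q-\sqrt{q'}\|.$$

**Proof:** Expand each average in (2) over the values $\mathbf x$ with $P(\mathbf x\mid u)>0$ and over the other bottleneck variables of $F$. This writes it as a fixed linear combination of terms $\mu\log\pi$. Here $\mu=\prod_{l\in F,\,l\ne j}q_l(t_l\mid u_l)$, and $\pi$ is the probability of the resulting configuration of $F$, $V$ or $\mathbf{Pa}_V$. The remaining terms of $\lambda(t)$, namely $\log q_j(t\mid u)$ and $\log P(T_j=t)$, have the same form with $\mu=1$.

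Regard the entries of $r=\sqrt q$ as free variables in $(0,1]$, and let $r_0=\sqrt{q_j(t\mid u)}$. Each $\pi$ is a polynomial in $q$ with nonnegative coefficients, of degree at most one in each entry. It satisfies $r_0^2\mu/C\le\pi\le C$. Hence
$$|\log\pi|\le C-\log r_0^2-\log\mu. \tag{7}$$
This proves the first two bounds.

For any coordinate $r_i$ we can write $\pi=br_i^2+b'$, where $b,b'\ge0$ are bounded and do not involve $r_i$. So $|\partial\pi/\partial r_i|\le C\sqrt\pi$. It follows that every partial derivative of $r_0^{4/3}\mu\log\pi$ and of $r_0^2\mu\log\pi$ has absolute value at most
$$Cr_0^{1/3}\sqrt\mu\,(1+|\log\pi|).$$
By (7), this is bounded. The domain is convex, so $r_0^{4/3}\lambda(t)$, $\bar\lambda$ and $r_0^{4/3}$ are bounded Lipschitz functions of $r$. Hence so is $R$. ∎

Write $D_n=D(q^{(n)}\|q^{(n+1)})$. Since $\mathcal L$ is bounded, Proposition 4.1 shows that $D_n\le C$ and that $\mathcal L(q^{(n)})$ decreases to a limit $\mathcal L_\infty$.

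**Lemma A.2:** *If $j\in S_n$, then $\|R_j(q^{(n)})\|\le C\sqrt{D_n}$.*

**Proof:** Let $q(t)$ and $q'(t)$ be one row before and after the update. Put $\ell(t)=\log(q(t)/q'(t))$ and $d=\sum_tq(t)\ell(t)$, so that $0\le d\le CD_n\le C$. By (4),
$$\ell(t)=\eta_n(\lambda(t)-\bar\lambda)+d. \tag{8}$$
We have $d=\sum_tq(t)\big(\ell(t)-1+e^{-\ell(t)}\big)$, and $x-1+e^{-x}\ge x^2/(2+|x|)$ for all real $x$. Consequently
$$q(t)^{4/3}\ell(t)^2\le q(t)^{1/3}\big(2+|\ell(t)|\big)\,d\le Cd,$$
where the last step uses (8) and Lemma A.1. The claim follows because $R_j(t\mid u)=q(t)^{2/3}(\ell(t)-d)/\eta_n$. ∎

*Finite length.* We use Theorem 1 of [10]. Let $f$ be a positive differentiable function on a bounded open set, definable in an o-minimal structure. Then there are $e_0>0$ and a positive, increasing, definable $C^1$ function $\Psi$ on $(0,e_0)$ such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<e_0$.

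We may take $\Psi$ concave. Indeed, $\Psi'$ is monotone near $0$. If it is nondecreasing there, it is bounded there, and $\Psi$ can be replaced by a linear function.

Parametrize each row by $q(t)=y_t^3/\sum_{t'}y_{t'}^3$, with $y_t>0$ and $\frac12<\sum_ty_t^3<2$. Let $f=\mathcal L-\mathcal L_\infty$, restricted to the open set where it is positive. This function is definable in the real exponential field, which is o-minimal [17]. At $y=q^{1/3}$, Eq. (3) gives $\partial f/\partial y_t=3P(u)R_j(t\mid u)$. Therefore
$$C\,\Psi'(\mathcal L(q)-\mathcal L_\infty)\,\|R(q)\|\ge1\qquad\text{when }0<\mathcal L(q)-\mathcal L_\infty<e_0. \tag{9}$$

For $i\ge1$, let $e_i=\mathcal L(q^{(iM)})-\mathcal L_\infty$ and $d_i=e_i-e_{i+1}$. The KL divergence dominates the squared Hellinger distance. So the path $\sqrt{q^{(n)}}$, for $iM\le n\le(i+1)M$, has length at most $C\sqrt{d_i}$. Every variable is updated along this path, and Lemmas A.1 and A.2 give $\|R(q^{(iM)})\|\le C\sqrt{d_i}$.

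If some $e_i=0$, the sequence is constant from then on. Otherwise, for large $i$, concavity and (9) give
$$\Psi(e_i)-\Psi(e_{i+1})\ge\Psi'(e_i)\,d_i\ge\sqrt{d_i}/C.$$
Thus $\sum_i\sqrt{d_i}<\infty$, and the path has finite length. In either case $q^{(n)}$ tends to a limit $q^*$, and $R(q^{(n)})\to0$.

*The limit is a solution.* Fix a row, and let stars denote values at $q^*$. Suppose first that $q^*(t)>0$. By (7), terms $\mu\log\pi$ with $\mu^*>0$ have $\pi^*>0$, and terms with $\mu^*=0$ tend to zero. So $w^{(n)}(t)\to w^*(t)\in(0,\infty)$. Since $R\to0$, the ratio $q^*(t)/w^*(t)$ is the same for all such $t$.

It remains to show that $q^*(t)=0$ implies $w^*(t)=0$. Suppose instead that $w^*(t)>0$, and put $x_n=-\log q^{(n)}(t)$, so $x_n\to\infty$. The terms of $\log w^{(n)}(t)$ with $\mu^*>0$ have $\pi^*>0$, and so stay bounded. By (7), the other terms are $o(x_n)$. At each update of this row, (8) now gives
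$$x_{n+1}-x_n=-\eta_n(1+o(1))\,x_n+O(1),$$
which is negative for large $n$. At other times $x_n$ does not change. This contradicts $x_n\to\infty$. Hence $q^*=\hat q^*$. ∎

### A.3 Proof of Theorem 5.1

We give a single value to each bottleneck variable that lies in no family, and discard it. The others take values $\pm1$. Put $p=e^{-\Lambda}$, and fix $\delta>0$ and $\theta$ with
$$1<\theta<\beta(1-\delta).$$
Throughout, $p$ is sufficiently small, and implied constants do not depend on $p$ or $\eta$.

*The interaction.* Let $\sigma\ge0$ attain the maximum defining $\rho$, and let $Q_F(t)=\sum_{i\ne j,\ i,j\in F}\sigma_i\sigma_jt_it_j$. In a layered network put $g_F=\mathbf 1[Q_F>0]$. For an edge $F=\{T_i,T_j\}$ of a forest put $g_F=\mathbf 1[t_i=t_j]$.

For $m\in[-1,1]^k$, let $\Gamma(m)$ be the expectation of $\sum_Fg_F$ under independent signs with means $m_j$. This is an even multilinear polynomial. With expectations taken over uniform signs, $E[g_FQ_F]=\frac12E|Q_F|$, and so
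$$\Gamma(\tau\sigma)-\Gamma(0)=\frac{\tau^2}4\sum_FE|Q_F|+O(\tau^4).$$

We claim that $E|Q_F|\ge2N_F(\sigma)/\kappa$. In the pairwise case this is an equality. In general, write $Q_F=t^{\top}Kt$, where $K$ is symmetric and nonnegative with zero diagonal. Replacing the signs by standard Gaussians can only increase the fourth moment. Hence
$$EQ_F^4\le12(\operatorname{tr}K^2)^2+48\operatorname{tr}K^4\le15\,(EQ_F^2)^2.$$
Hölder's inequality gives $E|Q_F|\ge(EQ_F^2/15)^{1/2}=2N_F(\sigma)/\sqrt{15}$, which proves the claim. Therefore
$$\Gamma(\tau\sigma)-\Gamma(0)\ge\frac{\rho\tau^2}{4\kappa}-O(\tau^4). \tag{10}$$

*The source.* With probability $p$, every observed variable other than the targets equals a symbol $\alpha$. With another probability $p$, they all equal $\alpha'$. In both events every target equals a symbol $\star$. (A forest has no targets.) The remaining mass is assigned through a vector $z\in\{\pm1\}^k$.

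- In a layered network, $z$ is uniform, and every observed variable other than the targets equals $z$. The targets are independent given $z$. The target $Y_F$ of the family $F$ takes as values the sign vectors indexed by $j\in F$, and $\star$. If $g_F(z)=0$, it equals $\star$ with probability $\delta$. Every other value different from $z_F=(z_j)_{j\in F}$ has probability $p$, and $z_F$ receives the rest.
- In a forest, let $z^*$ be a proper two-coloring by signs. Each $z\ne\pm z^*$ has probability $p$, and $\pm z^*$ share the rest equally. We set $A_j=z_j$ and omit observed variables that are not inputs.

The rarity of this source is exactly $\Lambda$.

We call the rows at $\alpha$ and $\alpha'$ *probes*. Their vectors of means are denoted by $m$ and $m'$. For the row of $T_j$ at $\alpha$ we also use the coordinate $h_j=\operatorname{artanh}m_j$. All other rows are *anchors*. An anchor of $T_j$ has probability $\Theta(1)$ and determines $z_j$. Its *error* is the probability that it assigns to $-z_j$.

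An encoder is thus a triple $(\epsilon,m,m')$, where $\epsilon$ is the vector of errors. Hats denote the corresponding coordinates of $\hat q$.

**Lemma A.3:** *If all errors lie in $[0,p^\theta]$, then every configuration of every family has probability $\Omega(p)$, all entries of $\hat\epsilon$ are less than $p^\theta$, and*
$$\hat h_j=-\beta\Lambda\,\partial_j\Gamma(m)+O(1).$$
*If each $\mathbf U_j$ is a single variable, the same holds for every source on these alphabets within total variation distance $p^2$ of the one above.*

**Proof:** In a layered network, call a configuration $(y,t_F)$ *common* if $y=t_F$, or if $y=\star$ and $g_F(t_F)=0$. In a forest, call $(t_i,t_j)$ common if $t_i\ne t_j$. Call all other configurations *rare*.

Given any $z$, we have $\mathbf T=z$ with probability $1-O(p^\theta)$. The probes have total mass $2p$. It follows that common configurations have probability $\Theta(1)$ and rare ones have probability $\Theta(p)$. All values of $V$, of $\mathbf{Pa}_V$ and of each $T_j$ have probability $\Theta(1)$. Hence
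$$\iota_F=-\Lambda\,\mathbf 1[\text{rare}]+O(1).$$

Consider an anchor $u$ of $T_j$ and a family $F\ni j$. In $E_u[\iota_F(z_j)]$, rare configurations have weight $O(p)$. In $E_u[\iota_F(-z_j)]$, they have weight at least $1-\delta-O(p)$. Since $T_j$ lies in at least one family, (2) shows that the new error is $O(p^{\beta(1-\delta)})$. This is less than $p^\theta$.

At the probe $\alpha$, a configuration is rare exactly when $g_F=1$. The expectations of $\sum_Fg_F$ with $T_j=1$ and with $T_j=-1$ differ by $2\partial_j\Gamma(m)$. Since $\hat h_j$ is half the log-odds of the row, the stated formula follows.

Finally, the perturbation in the last sentence of the lemma creates no new rows. It changes configuration probabilities by at most $p^2$, and conditional laws given a row by $O(p)$. As $p\Lambda\to0$, all the estimates persist. ∎

*Solving for the anchors.* Write $\mathcal L=-\sum_jH(T_j\mid\mathbf U_j)+\mathcal L_1$. On the region of Lemma A.3, every probability inside a logarithm in $\mathcal L_1$ is $\Omega(p)$. So $\mathcal L_1$ is smooth there, with second derivatives $O(1/p)$. The first term has a diagonal Hessian in $\epsilon$, with entries $\Omega(p^{-\theta})$. Since $\theta>1$, the Hessian of $\mathcal L$ in $\epsilon$ is positive definite. Define
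$$\Phi(m)=\min_{0\le\epsilon\le p^\theta}\mathcal L(\epsilon,m,-m),$$
and let $\epsilon(m)$ be the unique minimizer.

Let $m\in(-1,1)^k$. No entry of $\epsilon(m)$ is $0$, since the negative entropy has slope $-\infty$ there. No entry is $p^\theta$, since the corresponding derivative is positive there by (3) and Lemma A.3. Thus $\epsilon(m)$ is interior, and (3) gives $\hat\epsilon=\epsilon(m)$. By the implicit function theorem, $\Phi$ is smooth on the open cube.

Negating all signs and exchanging $\alpha$ with $\alpha'$ preserves the source and $\mathcal L$. This symmetry permutes the errors and sends $(m,m')$ to $(-m',-m)$. By uniqueness, it fixes $(\epsilon(m),m,-m)$. At that point, therefore, $\partial\mathcal L/\partial m'_j=-\partial\mathcal L/\partial m_j$. Together with (3), this gives
$$\partial_j\Phi(m)=2\,\frac{\partial\mathcal L}{\partial m_j}=2p\,(h_j-\hat h_j). \tag{11}$$

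*Solving for the probes.* Let $\varphi(x)=\int_0^x\operatorname{artanh}$, and maximize
$$\Xi(m)=\Phi(m)-\frac{4p}\eta\sum_j\varphi(m_j)$$
over $[-1,1]^k$. The function $\Phi$ is $2p\sum_j\varphi(m_j)$ plus a Lipschitz function. Since $4/\eta>2$ and $|\varphi'|\to\infty$ at $\pm1$, every maximizer is interior.

We next show that $0$ is not a maximizer. Take $m=\tau\sigma$ with $0<\tau\le\frac12$. Integrating (3) along the segment from $0$ to $m$, and applying Lemma A.3 to both probes, we get
$$\Phi(m)-\Phi(0)\ge\mathcal L(\epsilon(m),m,-m)-\mathcal L(\epsilon(m),0,0)=2p\beta\Lambda\big(\Gamma(m)-\Gamma(0)\big)+O(p).$$
We also have $\sum_j\varphi(m_j)=\tau^2/2+O(\tau^4)$ and $1/\eta\le\beta\rho\Lambda/(4\kappa+\xi)$. By (10),
$$\frac{\Xi(\tau\sigma)-\Xi(0)}{p\beta\rho\Lambda}\ge\Big(\frac1{2\kappa}-\frac2{4\kappa+\xi}\Big)\tau^2-O(\tau^4)-O(1/\Lambda).$$
This is positive for a small fixed $\tau$ and all large $\Lambda$, uniformly in $\eta$.

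Let $m\ne0$ be a maximizer. By (11), $h_j-\hat h_j=2h_j/\eta$ for every $j$. The synchronous update replaces $h_j$ by $h_j-\eta(h_j-\hat h_j)=-h_j$. By symmetry it also negates the second probe, and it leaves the anchors unchanged. So it maps
$$(\epsilon(m),m,-m)\ \longmapsto\ (\epsilon(m),-m,m).$$
Exchanging $\alpha$ and $\alpha'$ alone also preserves the source, and hence commutes with the update. The next update therefore returns to the first encoder. The two encoders are positive and distinct. ∎

### A.4 Proof of Theorem 6.1

Fix $\beta$ and $\eta$. Take the source of Section A.3 with $p$ small, and consider all strictly positive sources at total variation distance less than $p^2$ from it. They form a nonempty open set on which Lemma A.3 applies. In both networks $\Gamma(m)=(1+m_1m_2)/2$.

Suppose all errors are less than $p^\theta$. The update averages the log-odds of $\epsilon$ and $\hat\epsilon$, so this condition persists. Put $x_j=2h_j/(\beta\Lambda)$. By Lemma A.3, the update replaces $x_1$ by
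$$(1-\eta)x_1-\eta\tanh(\beta\Lambda x_2/2)+O(1/\Lambda),$$
and likewise for $x_2$.

Let $x^*=\eta/(2-\eta)$, so that $(1-\eta)x^*-\eta=-x^*$, and let $\mathcal J=(x^*/2,\,3x^*/2)$. If $x_1,x_2\in\mathcal J$, both new values lie within $(1-\eta)x^*/2+o(1)$ of $-x^*$, uniformly as $p\to0$. For small $p$ they therefore lie in $-\mathcal J$. In the same way, two values in $-\mathcal J$ are sent into $\mathcal J$.

The positive encoders with all errors below $p^\theta$ and $x_1,x_2\in\mathcal J$ form a nonempty open set. Every orbit starting there alternates between $\mathcal J^2$ and $(-\mathcal J)^2$, and so does not converge. At any accumulation point Lemma A.3 still applies, and it shows that $\hat h_1$ and $h_1$ have opposite signs. Hence no accumulation point solves the self-consistent equations. ∎
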